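# Randomized disturbance discretization in one-step learning MPC for constrained linear uncertain systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study one-step learning Model Predictive Control (MPC) for undiscounted infinite horizon control of a linear system with $n$ states, a convex stage cost and bounded i.i.d. disturbances, when expectations are replaced by sums over $M$ points. The bound on the optimality gap proved by Joa and Borrelli is at best of order $M^{-1/n}$. We modify their controller and choose the points at random. We assume bounded polytopic constraints, a cost-free robust invariant target that satisfies them strictly, and a disturbance law that gives positive mass to the interior of the disturbance set. At every interior feasible initial state, with high probability and after finitely many episodes, the gap is $O(M^{-1/2}\log^{5/2}M)$. For a bounded density, a stratified rule gives $O(M^{-1/2-3/(2n)}\log^{5/2}M)$. If the points are redrawn whenever the terminal cost changes, these bounds also hold for the closed-loop cost. No initial controller, Lipschitz constant or bound on the arrival time is assumed. For the value function of the discretized problem, we prove that the exponent $1/2+3/(2n)$ is optimal in the worst case, even among points and weights designed for the problem at hand.

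**Index Terms**—Learning, Optimal control, Predictive control, Scenario generation.

## I. Introduction

This paper asks how many disturbance points are needed to solve

$$
\begin{aligned}
Q^\star(x_S)=\min_{\pi(\cdot)}\ &\mathbb E\Big[\sum_{k=0}^\infty \ell(x_k,\pi(x_k))\Big]\\
\text{s.t. }\ &x_{k+1}=Ax_k+B\pi(x_k)+w_k,\quad x_0=x_S,\\
&x_k\in\mathcal X,\quad \pi(x_k)\in\mathcal U,\quad\forall w_k\in\mathcal W,\ \forall k\ge0
\end{aligned}\tag{1}
$$

to a given accuracy. Here $x_k\in\mathbb R^n$, the cost $\ell$ is convex, and the state can be kept in a target set $\mathcal O$ at no cost.

Learning MPC builds a terminal set and a terminal cost from stored data [2]. Its optimality for deterministic systems is analyzed in [2], [3]. Joa and Borrelli [1] treat (1) with a one-step horizon. They write each disturbance as a convex combination of nearby points from a set of $M$ points, which gives an upper bound on every convex expectation. Their main result [1, Thm. 3] states that the limit $Q^\infty$ of the learned terminal costs satisfies

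$$
0\le Q^\infty(x_S)-Q^\star(x_S)\le c\,T_{\max}L^\infty\delta. \tag{2}
$$

Here $L^\infty$ is a Lipschitz constant of $Q^\infty$, and $T_{\max}$ is an assumed bound on the arrival times of the optimal and the limiting closed loops. They also assume an initial controller, and that the limiting closed loop stays in the relative interior of the limiting safe set. The mesh size $\delta$ is at least of order $M^{-1/n}$, since $M$ balls of radius $\delta$ cover $\mathcal W$.

This discretization is a form of dual quantization, which has second-order accuracy for smooth integrands [4]. One may therefore hope for $M^{-2/n}$ in (2), but no more (Proposition 5). Quantized scenario trees for finite horizons have the rate $M^{-1/n}$ per stage [5]. The Monte Carlo rate $M^{-1/2}$ is known for finite horizon [6] and discounted problems [7], [8]. Those analyses pass the error through finitely many stages or through a contraction, and neither is available in (1). Table I summarizes the comparison.

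**Table I. Error bounds with $M$ points, without logarithmic factors**

| Method | Setting | Error |
|---|---|---|
| One-step learning MPC [1] | Problem (1), with assumptions on the limiting and optimal closed loops | $M^{-1/n}$ at best |
| Quantized trees [5] | Finite horizon, Lipschitz cost | $M^{-1/n}$ |
| Sample averages [6]–[8] | Finite horizon or discounted | $M^{-1/2}$ |
| This paper, Rule I | Problem (1), Assumptions 1–3 | $M^{-1/2}$ |
| This paper, Rule II | The same, with bounded density | $M^{-1/2-3/(2n)}$ |

Several of our tools are borrowed. The one-step structure and the interpolated terminal cost come from [1], [2]. Splitting the state into an outer part and a target part comes from interpolating control [9]. The role of noise in driving the state into an invariant set is studied in [10]. Stratified random rules with local exactness go back to Haber [11], and randomized rules for one convex integrand are studied in [12]. Cellwise moment matching and the exponent $1/2+3/(2n)$ appear in the approximation of zonoids [13], so we do not claim them as new quadrature results. Our lower bound uses the Fourier method of discrepancy theory [14].

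Our contributions, under Assumptions 1–3 below, are as follows.

- We prove that a quadrature error $\epsilon$ on a finite list of convex functions causes a gap $O(\epsilon\log(1/\epsilon))$ in (1), uniformly on compact sets of interior feasible states. This replaces (2) by the last two rates in Table I (Theorem 3 and Corollary 1). The second rate beats $M^{-1/2}$ for all $n$, and $M^{-2/n}$ for all $n\ge2$.
- The constraints hold for every outcome of the sampling (Theorem 1). If the points are redrawn after each update, then with high probability the terminal cost bounds the closed-loop cost in every episode, and the target is reached in finite expected time (Theorem 2).
- We bound the number of stored points and the expected number of episodes. These two bounds are exponential in $n$.
- We prove that no $M$-point discretization has a better worst-case exponent for the uniform error of its value function (Theorem 4).

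Our hypotheses and those of [1] are not nested. We drop those listed after (2), but we require $\mathcal X$ to be bounded and the target to satisfy the constraints strictly.

*Notation:* $\oplus$ is the Minkowski sum, and $\mathcal S\ominus\mathcal W=\{y:y+\mathcal W\subseteq\mathcal S\}$. A function $V$ equals $+\infty$ outside its domain $\operatorname{dom}V$. $\mathbb E_\mu$ is the expectation over $w\sim\mu$. The Euclidean norm is $|\cdot|$, the unit vectors are $\mathbf e_i$, and $t_+=\max\{t,0\}$. Polytopes are bounded.

## II. Problem Setup

### A. System Dynamics and Constraints

The matrices $A$ and $B$ in (1) are known.

**Assumption 1** (Disturbance). The $w_k$ are i.i.d. with law $P$ on a polytope $\mathcal W$. Moreover, $0\in\operatorname{int}\mathcal W$ and $P(\operatorname{int}\mathcal W)>0$.

Define the slack of a disturbance and its mean by

$$
\xi(w)=1-\min\{t\ge0:w\in t\mathcal W\}\in[0,1],\qquad s=\mathbb E_P[\xi(w)]>0 .
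$$

For the uniform law, $s=1/(n+1)$.

**Assumption 2** (Constraints and target). The sets $\mathcal X$, $\mathcal U$ and $\mathcal O$ are polytopes. For a given gain $K$, the matrix $A_K=A+BK$ is Schur stable and

$$
A_K\mathcal O\oplus\mathcal W\subseteq\mathcal O,\qquad \mathcal O\subset\operatorname{int}\mathcal X,\qquad K\mathcal O\subset\operatorname{int}\mathcal U.
$$

The two strict inclusions are customary in tube MPC [15]. Fix $\gamma\in(0,1]$ with $(1+\gamma)\mathcal O\subseteq\mathcal X$ and $(1+\gamma)K\mathcal O\subseteq\mathcal U$. Stability gives $0\in\mathcal O$, and hence $\mathcal W\subseteq\mathcal O$.

Let $\|\cdot\|$ be the norm with unit ball $\mathbb B=\mathcal W\cap(-\mathcal W)$, and fix $R$ with $\mathcal X\subseteq R\mathbb B$. Thus $\mathbb B\subseteq\mathcal W\subseteq\mathcal O\subseteq\mathcal X\subseteq R\mathbb B$. Scaling the invariance condition gives, for $e\ge0$, $b\in(1+e)\mathcal O$ and $w\in\mathcal W$,

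$$
A_Kb+w+(e+\xi(w))\mathcal W\subseteq(1+e)\mathcal O. \tag{3}
$$

### B. Optimal Control Problem

**Assumption 3** (Stage cost). The function $\ell:\mathcal X\times\mathcal U\to[0,1]$ is convex and continuous, and $\ell(x,Kx)=0$ for $x\in\mathcal O$.

The upper bound $1$ only fixes the unit of cost.

Let $\mathcal D$ be the maximal robust control invariant subset of $\mathcal X$. It is the set of states from which the constraints of (1) can be met. It is compact and convex, and it contains $(1+\gamma)\mathcal O$. The controller does not need to know it.

For a law $\mu$ on $\mathcal W$, let $Q_\mu$ be the value of (1) when the expectation uses $\mu$ and the constraints are still imposed on all of $\mathcal W$. Thus $Q^\star=Q_P$.

The admissible state-input pairs form a compact set, the transition law is weakly continuous, and the cost is continuous and nonnegative. For such models [16, Ch. 9], $Q_\mu$ satisfies the Bellman equation, is the limit of value iteration from zero, and is attained by a Borel stationary policy $\pi_\mu$ on $\mathcal D$. In particular, $Q_\mu$ is convex. It vanishes on $\mathcal O$.

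Every convex $V\ge0$ that vanishes on $\mathcal O$ satisfies

$$
V(tx+(1-t)b)\le V(x),\qquad t\in[0,1],\ b\in\mathcal O. \tag{4}
$$

**Remark 1.** Arrival times need not be bounded. An example is $x_{k+1}=x_k/2+w_k$ with $w_k$ uniform on $[-1,1]$, $\mathcal O=[-2,2]$, $\mathcal X=[-4,4]$ and $x_S=3$. Our results cover this example, whereas (2) does not.

## III. Approach

### A. Solution Approach

Random points raise three difficulties.

- **(C1)** They do not overestimate every convex expectation, and the learned terminal cost depends on them.
- **(C2)** Without discounting, a small error per step may have an infinite sum.
- **(C3)** No Lipschitz constant of the value function is available, and its domain is unknown.

For (C1), we limit the number of functions that must be integrated accurately. For (C2), we add an error allowance that vanishes on the target. For (C3), we tighten the terminal constraint slightly.

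Fix a tolerance $0<\epsilon\le s/(12R)$ and a failure probability $\beta\in(0,1)$. Set

$$
T=\Big\lceil\frac{8R}{\min\{\gamma,s\}}\ln\frac1\epsilon\Big\rceil,\quad \bar J=3T,\quad r=\frac{\gamma\epsilon^2}{10R},\quad \kappa=1-3r,\quad \Theta=\frac T\epsilon. \tag{5}
$$

Since $\epsilon\le1/12$, we have $T\ge19R/\min\{\gamma,s\}$ and $\Theta\ge228$.

For a convex $V\geq0$, a law $\mu$ on $\mathcal W$ and $x\in\mathcal X$, define

$$
\begin{aligned}
\mathcal T_\mu V(x)=\inf_{u\in\mathcal U}\ &\ell(x,u)+\mathbb E_\mu[V(Ax+Bu+w)]\\
\text{s.t. }\ &Ax+Bu\in\operatorname{dom}V\ominus(1+r)\mathcal W .
\end{aligned}\tag{6}
$$

This operator is monotone and preserves convexity. Its constraint is tighter than that of the Bellman equation, so

$$
V\ge Q_\mu\quad\Longrightarrow\quad\mathcal T_\mu V\ge Q_\mu. \tag{7}
$$

### B. Discretization of the Disturbance

We replace $P$ by a random law $\nu=\sum_m p_m\delta_{\tilde w_m}$ with at most $M$ atoms in $\mathcal W$.

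**Rule I.** Draw $M$ independent points from $P$ and set $p_m=1/M$.

**Rule II.** Partition $\mathcal W$ into at most $\lfloor M/(n+1)\rfloor$ cells as in Appendix A. Form a finitely supported law $P_0$ by moving the mass of $P$, within each cell, by at most $r\epsilon/(4\bar J)$ in the norm $\|\cdot\|$. Then repeat the following steps, independently in each cell, while the cell has more than $n+1$ atoms $w_i$, with weights $q_i>0$.

1. Choose $\zeta\ne0$ with $\sum_i\zeta_i=0$ and $\sum_i\zeta_iw_i=0$.
2. Let $t_\pm>0$ be the largest numbers with $q\pm t_\pm\zeta\ge0$.
3. Replace $q$ by $q+t_+\zeta$ with probability $t_-/(t_++t_-)$, and by $q-t_-\zeta$ otherwise.

Each repetition removes an atom. It preserves the mass and first moment of the cell, and it preserves $q$ in expectation.

Put $L=7n\ln\Theta+\ln(1/\beta)$. We require

$$
\begin{aligned}
&M\ge18\,\Theta^2L&&\text{for Rule I},\\
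&M\ge c_{\mathcal W}\,(\Lambda^2\Theta^2L)^{n/(n+3)}&&\text{for Rule II}.
\end{aligned}\tag{8}
$$

Rule II is used only when $P$ has a density bounded by $\Lambda$. The constant $c_{\mathcal W}$ depends only on $\mathcal W$.

**Definition 1.** The law $\nu$ is *accurate* for $V$ if

$$
\big|\mathbb E_\nu[V(y+w)]-\mathbb E_P[V(y+w)]\big|\le\epsilon\qquad\forall y\in\operatorname{dom}V\ominus(1+r)\mathcal W .
$$

In that case $\mathcal T_\nu V$ and $\mathcal T_PV$ differ by at most $\epsilon$ on their common domain.

**Proposition 1.** Let Assumptions 1–2 and (8) hold. Let $V$ be a fixed convex function with $\operatorname{dom}V\subseteq\mathcal X$ and values in $[0,\bar J]$ on its domain. Then $\nu$ is accurate for $V$ with probability at least $1-2\beta\Theta^{-4n}$.

*Proof.* See Appendix B. ∎

### C. Tractable MPC Problem

Episode $j\ge1$ uses a law $\nu^j$ and a polyhedral terminal cost $Q^{j-1}$ with domain $\mathcal{SS}^{j-1}$. Write $\hat V^j=\mathcal T_{\nu^j}Q^{j-1}$. Apart from the factor $1+r$ and the choice of law, this is the one-step problem of [1]. At the state $x$ we solve

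$$
\begin{aligned}
\min_{\theta,a,b}\ &\theta\,\big(\hat V^j(a)+2\epsilon\big)\\
\text{s.t. }\ &x=\theta a+(1-\theta)b,\quad\theta\in[0,1],\quad a\in\operatorname{dom}\hat V^j,\quad b\in\mathcal O .
\end{aligned}\tag{9}
$$

If $v$ is the optimal input in $\hat V^j(a)$, we apply

$$
\pi^j(x)=\theta v+(1-\theta)Kb. \tag{10}
$$

Multiplying $a$ and the variables of $\hat V^j(a)$ by $\theta$, and $b$ by $1-\theta$, turns (9) into one convex program. Minimizers exist by compactness, and we fix a Borel selection. For $x\in\mathcal O$ every minimizer has $\theta=0$, so $\pi^j(x)=Kx$.

We consider two modes.

- In the **fixed mode**, one law $\nu$ is drawn and used in all episodes.
- In the **redrawn mode**, $\nu^{j+1}$ is a fresh draw if episode $j$ stored new data, and $\nu^{j+1}=\nu^j$ otherwise.

## IV. Learning the Safe Set and the Value Function from Data

The data are triples $(x_i,u_i,J_i)$. Those stored by the end of episode $j$ define

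$$
Q^j(x)=\min\Big\{\sum_i\lambda_iJ_i:\ \sum_i\lambda_ix_i=x,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\} \tag{11}
$$

on $\mathcal{SS}^j=\operatorname{conv}\{x_i\}$. Data are never removed, so $Q^{j+1}\le Q^j$. Assumptions 1–3 hold throughout this section.

### A. Initialization

For each vertex $v$ of $\mathcal O$ we store

$$
(v,\,Kv,\,0)\qquad\text{and}\qquad\big((1+\gamma)v,\,(1+\gamma)Kv,\,2R\big).
$$

Then $\mathcal{SS}^0=(1+\gamma)\mathcal O$, and $Q^0\le2Re/\gamma$ on $(1+e)\mathcal O$ for $0\le e\le\gamma$.

Let $x\in\mathcal{SS}^0$ and $w\in\mathcal W$. By (3) and $r\le\gamma$, we have $A_Kx+(1+r)\mathcal W\subseteq\mathcal{SS}^0$. By (3) and $\mathcal O\subseteq R\mathcal W$, we also have $A_Kx+w+(\gamma/R)\mathcal O\subseteq(1+\gamma)\mathcal O$. Hence $A_Kx+w\in(1+\gamma-\gamma/R)\mathcal O$, and

$$
\ell(x,Kx)+Q^0(A_Kx+w)\le2R-1. \tag{12}
$$

Each initial triple therefore satisfies $J_i\ge\ell(x_i,Kx_i)+Q^0(A_Kx_i+w)$. By convexity, $Q^0(x)\ge\ell(x,Kx)+Q^0(A_Kx+w)$. Summing along a trajectory gives

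$$
Q^0\ge Q_\mu\qquad\text{for every law }\mu\text{ on }\mathcal W. \tag{13}
$$

Note also that every $Q^j$ and every $\hat V^j$ vanishes on $\mathcal O$.

### B. Exploration

If $x_S\in\mathcal{SS}^{j-1}$, episode $j$ runs (10) from $x_S$ until the state enters $\mathcal O$ or a chosen time limit expires. Otherwise the episode consists of exploration only.

Exploration is offline. It produces a finite list of candidate states, which must include one fresh uniform sample from $\mathcal X$. The other candidates are arbitrary. They may include the visited states and those found by the descent-direction method of [1].

### C. Updating the Safe Set and the Value Function

Candidates are examined one at a time. For a candidate $x$, set $J=\hat V^j(x)+4\epsilon$. We store $x$, the optimal input in $\hat V^j(x)$, and $J$ if and only if

$$
J\le\bar J\qquad\text{and}\qquad Q((1-r)x)>J+\epsilon . \tag{14}
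$$

Here $Q$ is the function (11) formed from all data stored so far.

### D. Properties of $\mathcal{SS}^j$ and $Q^j$

**Proposition 2** (Finite data). At most $N=4\Theta^{2n+1}$ candidates are ever stored. In particular, $Q^j$ equals its limit $Q^\infty$ for all large $j$.

*Proof.* Suppose $(x,u,J)$ is stored, and a later candidate $x'$ has $\|x'-x\|\le r$ and $|J'-J|\le\epsilon$. Then $(1-r)x'\in(1-r)x+r\mathcal O$. By (4), $Q((1-r)x')\le J\le J'+\epsilon$, so $x'$ is rejected.

Cover $[0,\bar J]$ by at most $4\Theta$ intervals of length $\epsilon$. Stored candidates with costs in the same interval are more than $r$ apart. By a volume comparison, each interval accounts for at most $(1+2R/r)^n\le\Theta^{2n}$ of them. ∎

Call an index $j\ge0$ *saturated* if

$$
Q^j(\kappa x)\le\hat V^{j+1}(x)+5\epsilon\qquad\text{whenever }\hat V^{j+1}(x)+4\epsilon\le\bar J. \tag{15}
$$

Let $j_\star$ be the first saturated index.

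**Proposition 3** (Saturation). $\mathbb E[j_\star]\le4\Theta^{4n+1}$.

*Proof.* Suppose (15) fails at $x$. Let $x'=(1-r)x+rz$ with $z\in\mathbb B$. By (4), $\hat V^{j+1}(x')\le\hat V^{j+1}(x)$. Also,

$$
(1-r)^3x=(1-r)\big[(1-r)x'\big]+r\big[-(1-r)^2z\big],\qquad(1-r)^3\ge\kappa .
$$

Two more applications of (4) give

$$
Q^j((1-r)x')\ge Q^j(\kappa x)>\hat V^{j+1}(x')+5\epsilon .
$$

Thus every point of a ball of radius $r$ in $\mathcal X$ passes (14) against $Q^j$. Given the past, episode $j+1$ then stores some point with probability at least $(r/R)^n\ge\Theta^{-2n}$. Summing over $j<j_\star$ gives $\Theta^{-2n}\mathbb E[j_\star]\le N$. ∎

## V. Controller Properties

### A. Feasibility

**Theorem 1.** Let Assumptions 1–3 hold. In either mode, for every outcome of the sampling, every $j\ge1$ and every $x\in\mathcal{SS}^{j-1}$, problem (9) is feasible. Moreover, $\pi^j(x)\in\mathcal U$ and $Ax+B\pi^j(x)+\mathcal W\subseteq\mathcal{SS}^{j-1}\subseteq\mathcal X$.

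*Proof.* Each triple stored before episode $j$ has $x_i\in\mathcal X$, $u_i\in\mathcal U$ and $Ax_i+Bu_i+(1+r)\mathcal W\subseteq\mathcal{SS}^{j-1}$. These conditions pass to convex combinations, so $\theta=1$, $a=x$ is feasible in (9). The input (10) lies in $\mathcal U$ by convexity. The next state is

$$
x^+=\theta(Aa+Bv+w)+(1-\theta)(A_Kb+w), \tag{16}
$$

which is a convex combination of two points of $\mathcal{SS}^{j-1}$. ∎

### B. Convergence

Let $J^j_{\rm cl}(x)$ be the expected infinite horizon cost of $\pi^j$ from $x$ under $P$, with the data and $\nu^j$ held fixed.

In the redrawn mode, let $\mathcal E$ be the event that $\nu^j$ is accurate for $Q^{j-1}$ for all $j\geq1$. There are at most $N+1$ draws. Each is used with a single terminal cost, which is determined before the draw. Under (8), Proposition 1 therefore gives

$$
\mathbb P(\mathcal E)\ge1-2(N+1)\beta\Theta^{-4n}\ge1-\beta. \tag{17}
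$$

**Theorem 2.** Let Assumptions 1–3 hold, and use the redrawn mode. On $\mathcal E$, for all $j\ge1$ and $x\in\mathcal{SS}^{j-1}$,

$$
Q^\star(x)\le J^j_{\rm cl}(x)\le Q^{j-1}(x).
$$

Moreover, the closed loop under $\pi^j$ enters $\mathcal O$ in expected time at most $4R\bar J/(s\epsilon)+2/s$ and stays there.

*Proof.* Every triple with $J_i>0$ stored before episode $j$ satisfies

$$
J_i\ge\ell(x_i,u_i)+\mathbb E_P[Q^{j-1}(Ax_i+Bu_i+w)]+3\epsilon .
$$

For initial triples this follows from (12), and for the others from accuracy at the time of storage. In both cases we use that the terminal costs decrease. Accuracy of $\nu^j$ now gives $\hat V^j(x_i)+2\epsilon\le J_i$.

Take optimal coefficients in (11) for $Q^{j-1}(x)$. Collect the points with $J_i=0$ into $b$ and the others into $a$. Since $\hat V^j$ is convex, the value of (9) is at most $Q^{j-1}(x)$.

For the minimizer of (9), convexity, (16) and accuracy give

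$$
\ell(x,\pi^j(x))+\mathbb E_P[Q^{j-1}(x^+)]\le\theta\big(\hat V^j(a)+\epsilon\big)\le Q^{j-1}(x)-\epsilon\theta .
$$

Summing along the closed loop, with $\theta_k$ the value of $\theta$ at time $k$, yields

$$
J^j_{\rm cl}(x)+\epsilon\sum_k\mathbb E[\theta_k]\le Q^{j-1}(x)\le\bar J .
$$

The policy is admissible by Theorem 1, so $J^j_{\rm cl}(x)\ge Q^\star(x)$.

Next, suppose $\theta\le s/(4R)$ and $\xi(w)\ge s/2$. Then $\frac\theta{1-\theta}\|Aa+Bv+w\|\le\xi(w)$, so (3) and (16) give $x^+\in\mathcal O$. Since $\xi\le1$, we have $P(\xi\ge s/2)\ge s/2$. Hence

$$
\sum_k\mathbb P(x_k\notin\mathcal O)\le\sum_k\mathbb P\Big(\theta_k>\frac s{4R}\Big)+\frac2s\sum_k\mathbb P(x_k\notin\mathcal O,\ x_{k+1}\in\mathcal O).
$$

The first sum on the right is at most $4R\bar J/(s\epsilon)$ by Markov's inequality. The second is at most $1$, because $\mathcal O$ is invariant under $\pi^j$. ∎

### C. Optimality

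We compare the learned functions with a deterministic sequence. For a law $\mu$, let $V_0^\mu=Q^0$. Let $V^\mu_{t+1}$ be the largest convex function $V\le V_t^\mu$ such that

$$
V(\kappa x)\le\mathcal T_\mu V^\mu_t(x)+6\epsilon\qquad\text{whenever the right side is at most }\bar J. \tag{18}
$$

Each $V_t^\mu$ is a convex envelope of values in $[0,\bar J]$ prescribed at points of $\mathcal X$. Its domain therefore lies in $\mathcal X$, and its finite values lie in $[0,\bar J]$.

The next proposition replaces the arrival-time, interiority and Lipschitz assumptions behind (2). We mix an optimal trajectory with a small multiple of a trajectory near the target. The slack in (3) lets the second trajectory absorb the first at a geometric rate, so errors accumulate for only $2T$ steps.

**Proposition 4.** Let Assumptions 1–3 hold, and let $\mu$ be a law on $\mathcal W$ with $\mathbb E_\mu[\xi]\ge s/2$. Then $Q_\mu\le\bar J$ on $\mathcal D$. Moreover, for every $\sigma\in[2\epsilon,1]$,

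$$
V^\mu_{2T}\le Q_\mu+17T\epsilon/\sigma\qquad\text{on }(1-\sigma)\mathcal D .
$$

*Proof.* We write $V_t=V_t^\mu$.

*Step 1: one transition.* Let $e\in[\gamma\epsilon,\gamma]$. Consider

$$
x=(1-\lambda)a+\lambda b,\qquad\lambda\in[\epsilon,1],\quad a\in\mathcal D,\quad b\in(1+e)\mathcal O, \tag{19}
$$

with the input $u=(1-\lambda)\pi_\mu(a)+\lambda Kb\in\mathcal U$. For $w,w'\in\mathcal W$ put

$$
a^+=Aa+B\pi_\mu(a)+w\in\mathcal D,\qquad\lambda^+=\min\Big\{1,\ \lambda\Big(1+\frac{e/2+\xi(w)}R\Big)\Big\}.
$$

We claim that for some $b^+\in(1+e)\mathcal O$,

$$
Ax+Bu+w+rw'=\kappa\big((1-\lambda^+)a^++\lambda^+b^+\big). \tag{20}
$$

Let $z=Ax+Bu+w=(1-\lambda)a^++\lambda(A_Kb+w)\in\mathcal X$. Then $z+rw'=\kappa(z+d)$ with $d=r(3z+w')/\kappa$, and $\|d\|\le5rR\le\lambda e/2$. So (20) holds with

$$
b^+=\frac\lambda{\lambda^+}\Big(A_Kb+w+\frac{(\lambda^+-\lambda)a^++d}\lambda\Big).
$$

The last fraction has norm at most $e+\xi(w)$. By (3) and $\lambda\le\lambda^+$, we get $b^+\in(1+e)\mathcal O$.

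*Step 2: growth of the domain.* Take $e=\gamma$. We show by induction on $t\le T$ that

$$
V_t(\kappa x)\le2R+2t\qquad\text{for all }x\text{ in (19) with }\lambda\Big(1+\frac\gamma{2R}\Big)^t\ge1 .
$$

If $\lambda=1$, which is forced when $t=0$, use $V_t\le Q^0\le2R$ on $\mathcal{SS}^0$. Otherwise, (20) and the induction hypothesis give $V_{t-1}\le2R+2t-2$ on $Ax+Bu+(1+r)\mathcal W$. Thus $u$ is feasible in (6), and

$$
\mathcal T_\mu V_{t-1}(x)+6\epsilon\le2R+2t\le\bar J .
$$

Now (18) completes the induction. Since $(1+\gamma/(2R))^T\ge\exp(\gamma T/(4R))\ge1/\epsilon$, we obtain

$$
V_T(\kappa x)\le2R+2T\le\bar J-2\qquad\text{for all }x\text{ in (19)}. \tag{21}
$$

*Step 3: boundedness of $Q_\mu$.* We have $Q_\mu\le V_0$ by (13). If $Q_\mu\le V_t$, then (4) and (7) show that $Q_\mu$ satisfies (18), so $Q_\mu\le V_{t+1}$. Apply (21) with $\lambda=\epsilon$ and $b=0$. Since $\kappa(1-\epsilon)\ge1-2\epsilon$, this gives $Q_\mu\le2R+2T$ on $(1-2\epsilon)\mathcal D$.

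For any $a\in\mathcal D$, the successor satisfies $a^++\xi(w)\mathcal W\subseteq\mathcal D$ and $a^+\in R\mathcal W$. Hence $(1+\xi(w)/R)a^+\in\mathcal D$. If $\xi(w)\ge s/4$, then $\xi(w)/R\ge3\epsilon$, and so $a^+\in(1-2\epsilon)\mathcal D$. This event has $\mu$-probability at least $s/4$. The optimal closed loop therefore enters $(1-2\epsilon)\mathcal D$ in expected time at most $4/s$. Since $\ell\le1$,

$$
Q_\mu\le4/s+2R+2T\le\bar J\qquad\text{on }\mathcal D .
$$

*Step 4: the cost.* Take $e=\gamma\epsilon$. Each $b\in(1+e)\mathcal O$ equals $(1-\epsilon)o+\epsilon(1+\gamma)o$ for some $o\in\mathcal O$. Hence $\ell(b,Kb)\le\epsilon$ and $Q^0(b)\le2R\epsilon$.

Let $\varrho=1-s/(4R)$. Let $g(\lambda)=1/\lambda$ for $\lambda<1$, and $g(1)=0$. Since $1/(1+t)\le1-t/2$ on $[0,1]$, we have $\mathbb E_\mu[g(\lambda^+)]\le\varrho\,g(\lambda)$. We show by induction on $t$ that all $x$ in (19) satisfy

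$$
V_{T+t}(\kappa x)\le Q_\mu(a)+(2R+7t)\epsilon+\bar J\varrho^tg(\lambda). \tag{22}
$$

For $\lambda=1$ this follows from $Q^0(\kappa b)\le2R\epsilon$. For $\lambda<1$ and $t=0$ it follows from (21).

Suppose (22) holds at $t$. By (20) and (21), $u$ is feasible in $\mathcal T_\mu V_{T+t}(x)$, and $\mathcal T_\mu V_{T+t}(x)+6\epsilon\le\bar J$. Apply (18), and then (20) with $w'=0$:

$$
\begin{aligned}
V_{T+t+1}(\kappa x)&\le\ell(a,\pi_\mu(a))+7\epsilon+\mathbb E_\mu\big[Q_\mu(a^+)+(2R+7t)\epsilon+\bar J\varrho^tg(\lambda^+)\big]\\
&\le Q_\mu(a)+(2R+7(t+1))\epsilon+\bar J\varrho^{t+1}g(\lambda).
\end{aligned}
$$

This proves (22). Since $\varrho^T\le\epsilon^2$, the choice $t=T$, $\lambda=\epsilon$, $b=0$ gives

$$
V_{2T}((1-\eta)a)\le Q_\mu(a)+11T\epsilon,\qquad\eta=1-\kappa(1-\epsilon)\le2\epsilon. \tag{23}
$$

Finally, let $x=(1-\sigma)a_0$ with $a_0\in\mathcal D$. Then $a=x/(1-\eta)$ equals $(1-\tau)x+\tau a_0$, where

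$$
\tau=\frac{\eta(1-\sigma)}{\sigma(1-\eta)}\le\frac{2\epsilon}\sigma\le1 .
$$

So $a\in\mathcal D$ and $Q_\mu(a)\le Q_\mu(x)+6T\epsilon/\sigma$. Substituting in (23) completes the proof. ∎

**Theorem 3.** Let Assumptions 1–3 hold, let $0<\epsilon\le s/(12R)$, and let $M$ satisfy (8). In either mode, the following statements hold together with probability at least $1-\beta$.

1. $Q^j\ge Q^\star$ for all $j\ge0$.
2. For all $j\ge j_\star$, $\sigma\in[2\epsilon,1]$ and $x\in(1-\sigma)\mathcal D$, we have $x\in\mathcal{SS}^j$ and
$$
Q^j(x)\ \ge\ Q^\star(x)\ \ge\ Q^j(x)-17T\epsilon/\sigma. \tag{24}
$$
3. In the redrawn mode, $0\le J^{j+1}_{\rm cl}(x)-Q^\star(x)\le17T\epsilon/\sigma$ for the same $j$, $\sigma$ and $x$.
4. In the fixed mode, $|Q_\nu(x)-Q^\star(x)|\le17T\epsilon/\sigma$ for the same $\sigma$ and $x$.

*Proof.* In the redrawn mode we work on $\mathcal E$. In the fixed mode we work on the event that $\nu$ is accurate for the following $2T+2$ deterministic functions:

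- $V_0^P,\dots,V^P_{2T-1}$;
- $Q^\star$, which is bounded by $\bar J$ on $\mathcal D$ by Proposition 4;
- $w\mapsto\min\{t\ge0:w\in t\mathcal W\}$, restricted to $(1+r)\mathcal W$.

Since $2T+2\le N+1$, this event has probability at least $1-\beta$, as in (17).

*Statement 1.* In the redrawn mode this is part of Theorem 2. In the fixed mode, start from (13) and suppose $Q^{j-1}\ge Q^\star$. By accuracy and (7),

$$
\hat V^j+4\epsilon\ge\mathcal T_\nu Q^\star+4\epsilon\ge\mathcal T_PQ^\star\ge Q^\star .
$$

So all stored triples have $J_i\ge Q^\star(x_i)$, and convexity gives $Q^j\ge Q^\star$.

*Statement 2.* Let $Q=Q^{j_\star}$ and $\nu=\nu^{j_\star+1}$. We have $Q\le V_0^P$. Suppose $Q\le V_t^P$ with $t<2T$. Then

$$
\mathcal T_\nu Q\le\mathcal T_PV_t^P+\epsilon .
$$

In the redrawn mode this follows from $\mathcal T_\nu Q\le\mathcal T_PQ+\epsilon$ and monotonicity. In the fixed mode it follows from $\mathcal T_\nu Q\le\mathcal T_\nu V_t^P$ and accuracy. Together with (15), it shows that $Q$ satisfies (18). Thus $Q\le V^P_{t+1}$. By induction, $Q^j\le Q\le V^P_{2T}$ for $j\ge j_\star$, and Proposition 4 gives (24).

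*Statement 3.* Combine (24) with Theorem 2.

*Statement 4.* We claim that $Q_\nu\le V_t^P$ and $Q^\star\le V_t^\nu$ for $t\le2T$. Both hold at $t=0$ by (13). If they hold at $t<2T$, then (4), (7) and accuracy give

$$
\begin{aligned}
Q_\nu(\kappa x)&\le\mathcal T_\nu V_t^P(x)\le\mathcal T_PV_t^P(x)+\epsilon,\\
Q^\star(\kappa x)&\le\mathcal T_\nu Q^\star(x)+\epsilon\le\mathcal T_\nu V_t^\nu(x)+\epsilon .
\end{aligned}
$$

So they hold at $t+1$. Accuracy for the last function in the list, at $y=0$, gives $\mathbb E_\nu[\xi]\ge s-\epsilon\ge s/2$. Apply Proposition 4 with $\mu=P$ and with $\mu=\nu$. ∎

**Corollary 1.** Let Assumptions 1–3 hold. Fix $\beta$ and a compact set $\mathcal K\subset\operatorname{int}\mathcal D$. For all large $M$, one can choose $\epsilon$ so that the error bounds of Theorem 3 on $\mathcal K$ are $O(M^{-\alpha}\ln^{5/2}M)$, where

$$
\alpha=\frac12\ \text{ for Rule I},\qquad\alpha=\frac12+\frac3{2n}\ \text{ for Rule II with a bounded density}.
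$$

*Proof.* We have $\mathcal K\subseteq(1-\sigma)\mathcal D$ for some $\sigma>0$. Take $\epsilon=c_1M^{-\alpha}\ln^{3/2}M$ with $c_1\ge1$. Then $T$ and $L$ are $O(\ln M)$, so $\Theta^2L=O(M^{2\alpha}/c_1^2)$, with constants independent of $c_1$. Hence (8) holds if $c_1$ is large enough, and $T\epsilon$ has the stated order. ∎

**Remark 2.** With Rule I, a gap $\Delta\le1$ on $(1-\sigma)\mathcal D$ is obtained with $M$ of order

$$
\frac{nR^4}{\min\{\gamma,s\}^4\,\sigma^2\Delta^2},
$$

up to logarithmic factors and an absolute constant. The discretization of [1] contains every vertex of $\mathcal W$, so it needs $M\ge2^n$ for a box. This comparison concerns $M$ only. The size of (9) also depends on the number of stored points.

## VI. Lower Bounds

We now show that the exponent of Rule II in Statement 4 of Theorem 3 cannot be increased.

### A. Problem Setup

Let $P$ be uniform on $\mathcal W=[-1,1]^n$, and take

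$$
A=I/24,\quad B=0,\quad K=0,\quad\mathcal U=[-1,1],\quad\mathcal O=2\mathcal W,\quad\mathcal X=\mathcal D=1200\,\mathcal W. \tag{25}
$$

Put $\mathcal Z=[4,24]\times[-5,5]^{n-1}$ and $\mathcal Y=\mathcal Z\ominus\mathcal W$. Given a convex $G:\mathbb R^n\to[0,\infty)$ with $G\le\bar G$ on $\mathcal X$, define

$$
\ell(x)=c_0\max\big\{\operatorname{dist}_\infty(x,\mathcal O),\ G(x)+(\bar G+22)(\mathbf e_1^\top x-3)\big\}. \tag{26}
$$

The constant $c_0>0$ depends only on $\bar G$ and makes $\ell\le1$ on $\mathcal X$. This cost vanishes exactly on $\mathcal O$, so Assumptions 1–3 hold. On $\mathcal Z$ the second term attains the maximum.

For $y\in\mathcal Y$, the initial state $24y$ lies in $\frac12\mathcal D$. Its successor $y+w$ lies in $\mathcal Z$, and all later states lie in $\mathcal O$. Therefore every law $\nu$ on $\mathcal W$ satisfies

$$
Q_\nu(24y)-Q^\star(24y)=\int\ell(y+w)\,d(\nu-P)(w). \tag{27}
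$$

### B. Comparison with Barycentric Discretization

The law used in [1] has $p_m=\mathbb E_P[\lambda_m(w)]$, where the $\lambda_m(w)$ are convex coefficients with $w=\sum_m\lambda_m(w)\tilde w_m$. The following is a direct consequence of the usual quantization bound.

**Proposition 5.** Consider (25)–(26) with $G(x)=|x|^2$. Every such law with $M$ points satisfies

$$
Q_\nu(24y)-Q^\star(24y)\ge\tfrac12c_0(2M)^{-2/n},\qquad y\in\mathcal Y .
$$

*Proof.* The laws $\nu$ and $P$ have the same mean. So (27) equals $c_0\,\mathbb E_P\big[\sum_m\lambda_m(w)|\tilde w_m-w|^2\big]$. The balls of radius $(2M)^{-1/n}$ about the $M$ points cover at most half of $\mathcal W$. ∎

Summing the inequality of [1, Prop. 6] along trajectories shows that the terminal costs learned in [1] are at least $Q_\nu$. They inherit this lower bound.

### C. Comparison with Arbitrary Discretizations

**Theorem 4.** Consider (25). There is $c_n>0$ such that for each $M\ge1$ some stage cost satisfying Assumption 3 has the following property. For every law $\nu$ on $\mathcal W$ with at most $M$ atoms and every $\eta\in\mathbb R$,

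$$
\sup_{x\in\frac12\mathcal D}\big|Q_\nu(x)-Q^\star(x)-\eta\big|\ \ge\ c_n\,M^{-\frac12-\frac3{2n}} .
$$

*Proof.* See Appendix C. ∎

**Remark 3.** The cost is chosen before $\nu$, so the points and weights may depend on the whole problem. Requiring a differentiable cost, as in [1], does not change the result. A Moreau envelope of (26) is differentiable, has the same zero set, and can be taken arbitrarily close to $\ell$ on $\mathcal X$, while (27) remains valid. Theorem 4 concerns the value function obtained from one law. It gives no lower bound on closed-loop suboptimality, or on schemes that combine several laws.

## VII. Conclusion

For bounded constraints and a strictly feasible invariant target, randomized discretization gives one-step learning MPC an optimality gap of order $M^{-1/2}$ at interior feasible states, up to logarithmic factors and with high probability. For bounded densities the order improves to $M^{-1/2-3/(2n)}$, and this exponent is worst-case optimal for the value function of the discretized problem. Robust constraint satisfaction is retained, and redrawing the points also retains the closed-loop cost bound and convergence to the target. It remains open whether the logarithmic factor can be removed, and whether the closed-loop cost converges faster than the value function.

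## Appendix

### A. The Partition in Rule II

Let $d_C(f)$ be the infimum of $\sup_C|f-g|$ over affine functions $g$.

**Proposition 6.** For every integer $N_c\ge1$, there is a Borel partition of $\mathcal W$ into at most $N_c$ cells $C$ such that every convex $f:\mathcal W\to[0,1]$ satisfies

$$
\sum_C\operatorname{vol}(C)^2d_C(f)^2\le c'_{\mathcal W}\,N_c^{-1-3/n}. \tag{28}
$$

The constant $c'_{\mathcal W}$ depends only on $\mathcal W$.

*Proof. Step 1: an interior cube.* Let $f:[-1,2]^n\to[0,1]$ be convex. Along coordinate lines it is $2$-Lipschitz in $[-\frac12,\frac32]^n$. Cut $[0,1]^n$ into $m^n$ cubes of side $h=1/m$, where $m\ge2n$.

A cube $C$ with center $z$ lies in the convex hull of the points $z\pm nh\mathbf e_i$. Subtract from $f$ a supporting affine function at $z$. The remainder is convex and nonnegative, so on $C$ it is at most the sum of its values at those points. Thus

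$$
d_C(f)\le\sum_{i=1}^n\big[f(z+nh\mathbf e_i)-2f(z)+f(z-nh\mathbf e_i)\big]\le4n^2h .
$$

Along a row of cubes parallel to $\mathbf e_i$, the $i$-th bracket telescopes to $2n$ first differences, each of size at most $2nh$. Hence $\sum_Cd_C(f)\le4n^3m^{n-2}$, and

$$
\sum_Cd_C(f)^2\le16n^5m^{n-3}. \tag{29}
$$

*Step 2: a cube up to its boundary.* Now let $f:[0,1]^n\to[0,1]$ be convex. Divide $(0,1)$ into the intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. Their products are boxes $\Pi$, with volumes $v_\Pi$. Shared faces are assigned arbitrarily. The concentric triple of each box lies in $[0,1]^n$, and $\sum_\Pi v_\Pi^\tau<\infty$ for every $\tau>0$.

Given a real $m\ge1$, put $m_\Pi=\lfloor m\,v_\Pi^{1/(n+3)}\rfloor$. If $m_\Pi\ge2n$, cut $\Pi$ into $m_\Pi^n$ equal boxes. By (29) and an affine change of variables, these contribute at most

$$
16n^5v_\Pi^2m_\Pi^{-n-3}\le16n^52^{n+3}v_\Pi\,m^{-n-3}
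$$

to the left side of (28).

The other boxes have $v_\Pi<(2n/m)^{n+3}$. Merge them and the boundary of the cube into one cell. This cell has $d_C(f)\le1$ and volume at most $(2n/m)^{(n+3)/2}\sum_\Pi v_\Pi^{1/2}$.

The total contribution is $O(m^{-n-3})$. The number of cells is at most $1+m^n\sum_\Pi v_\Pi^{n/(n+3)}=O(m^n)$.

*Step 3: a polytope.* Triangulate $\mathcal W$. For a point of a simplex, take as origin a vertex at which the point has a positive barycentric coordinate. The other coordinates satisfy $t_i\ge0$ and $\sum_it_i<1$. For small $\tau>0$, the box $\prod_i[0,t_i+\tau]$ lies in the simplex and is a relative neighborhood of the point. By compactness, $\mathcal W$ is a finite union of parallelepipeds.

Apply Step 2 to each of them and remove overlaps. Shrinking a cell increases neither its volume nor $d_C(f)$. Take $m$ to be a small multiple of $N_c^{1/n}$. If this gives $m<1$, use a single cell and enlarge the constant. ∎

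### B. Proof of Proposition 1

Let $Y=\operatorname{dom}V\ominus(1+r)\mathcal W\subseteq R\mathbb B$. Each $z'\in Y\oplus\mathcal W$ has $z'+r\mathbb B\subseteq\operatorname{dom}V$. For $z\in Y\oplus\mathcal W$, extend the segment from $z$ to $z'$ by length $r$. Convexity then gives $V(z')-V(z)\le\bar J\|z'-z\|/r$. So $V$ is $\bar J/r$-Lipschitz on $Y\oplus\mathcal W$, and the error in Definition 1 is $2\bar J/r$-Lipschitz in $y$.

The set $Y$ has a net of radius $r\epsilon/(4\bar J)$ with at most

$$
\Big(1+\frac{8R\bar J}{r\epsilon}\Big)^n=\Big(1+\frac{240R^2T}{\gamma\epsilon^3}\Big)^n\le\Theta^{3n}
$$

points. Since $\Theta^{3n}\exp(-L)=\beta\Theta^{-4n}$, it suffices to show that the error at a fixed $y$ exceeds $\epsilon/2$ with probability at most $2\exp(-L)$.

For Rule I, Hoeffding's inequality bounds this probability by $2\exp(-M/(18\Theta^2))$, which suffices by (8).

For Rule II, replacing $P$ by $P_0$ changes the expectation by at most $\epsilon/4$. The remaining error is $\sum_CZ_C$, where

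$$
Z_C=\int_CV(y+w)\,d(\nu-P_0)(w).
$$

These variables are independent and centered. On each cell, $\nu$ and $P_0$ have mass $P(C)$ and the same first moment. Hence $|Z_C|\le2\bar J\Lambda\operatorname{vol}(C)\,d_C(f)$, where $f=V(y+\cdot)/\bar J$. With $N_c=\lfloor M/(n+1)\rfloor$, Hoeffding's inequality and (28) give

$$
\mathbb P\Big(\Big|\sum_CZ_C\Big|>\frac\epsilon4\Big)\le2\exp\Big(-\frac{N_c^{1+3/n}}{1152\,c'_{\mathcal W}\Lambda^2\Theta^2}\Big).
$$

Since $\Lambda\ge1/\operatorname{vol}(\mathcal W)$, a large enough $c_{\mathcal W}$ in (8) ensures both that $N_c\ge1$ and that this bound is at most $2\exp(-L)$. ∎

### C. Proof of Theorem 4

Here $c$ denotes positive constants that depend only on $n$, and $\widehat f(\omega)=\int\exp(-\mathrm i\,\omega^\top x)f(x)\,dx$. Step 1 is the Cassels–Montgomery argument. The use of two radii to avoid the zeros of a Bessel function also follows [14].

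*Step 1: every $M$-point law has an error at low frequencies.* Fix a Schwartz probability density $\chi$ with $\widehat\chi$ supported in $\{|\omega|\le1\}$. One obtains it by normalizing the squared modulus of the inverse transform of a smooth function supported in $\{|\omega|\le1/2\}$. Then $|\widehat\chi|\le1$ and $\|\chi\|_{L^2}\le1$. Put

$$
h=\big(\|\chi\|_{L^2}^2/(4M)\big)^{1/n}\le1,\qquad\chi_h=h^{-n}\chi(\cdot/h).
$$

Since $\chi$ and the weights of $\nu$ are nonnegative,

$$
\|\chi_h*\nu\|_{L^2}^2\ge\|\chi_h\|_{L^2}^2\sum_mp_m^2\ge4 .
$$

Young's inequality gives $\|\chi_h*P\|_{L^2}\le2^{-n/2}\le1$. So $\|\chi_h*(\nu-P)\|_{L^2}\ge1$, and Plancherel's identity yields

$$
\int_{|\omega|\le1/h}|\widehat\nu-\widehat P|^2\,d\omega\ge(2\pi)^n. \tag{30}
$$

*Step 2: two functions that detect these frequencies.* Let $\psi_\rho(x)=(\rho^2-|x|^2)_+$ and $\varphi(t)=\sqrt t\,\mathsf J_{n/2+1}(t)$, where $\mathsf J$ is the Bessel function of the first kind. By [17, Ch. IV, Thm. 4.15],

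$$
\widehat{\psi_\rho}(\omega)=2(2\pi)^{n/2}\rho^{(n+1)/2}\,|\omega|^{-(n+3)/2}\varphi(\rho|\omega|).
$$

Bessel's equation gives $\varphi''=-(1-q/t^2)\varphi$, with $q=(n/2+1)^2-1/4$. The function $H=\varphi^2+\varphi'^2$ therefore satisfies $|H'|\le qH/t^2$. So on $[1,\infty)$, $H$ lies between two positive constants and $\varphi''$ is bounded.

At each $t\ge1$, either $|\varphi(t)|\ge c$ or $|\varphi'(t)|\ge c$. Taylor's formula then gives $\tau_0\in(0,1]$, depending only on $n$, such that

$$
|\varphi(t)|+|\varphi(t+\tau)|\ge c\,\tau,\qquad t\ge1,\ 0\le\tau\le\tau_0 .
$$

Take $\rho_1=1$ and $\rho_2=1+\tau_0h$. For $1\le|\omega|\le1/h$ we obtain

$$
|\widehat{\psi_{\rho_1}}(\omega)|+|\widehat{\psi_{\rho_2}}(\omega)|\ge c\,h\,|\omega|^{-(n+1)/2}\ge c\,h^{(n+3)/2}. \tag{31}
$$

The last bound also holds for $|\omega|\le1$, where $\widehat{\psi_1}(\omega)\ge\cos(1)\int\psi_1$.

*Step 3: the cost.* Let $z_1=10\,\mathbf e_1$ and $z_2=18\,\mathbf e_1$. In (26) take

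$$
G(x)=\sum_{i=1}^2\big(|x-z_i|^2-\rho_i^2\big)_+=\sum_{i=1}^2\big(|x-z_i|^2-\rho_i^2+\psi_{\rho_i}(x-z_i)\big).
$$

This function is convex and does not depend on $\nu$. Its bound $\bar G$, and hence $c_0$, can be chosen to depend only on $n$. Since $\nu-P$ has total mass zero, (27) becomes

$$
Q_\nu(24y)-Q^\star(24y)-\eta=c_0\big(F_0(y)+F_1(y)+F_2(y)\big),\qquad y\in\mathcal Y, \tag{32}
$$

where $F_0$ is affine and $F_i(y)=\int\psi_{\rho_i}(y-z_i+w)\,d(\nu-P)(w)$ for $i=1,2$.

The function $F_i$ is supported in $z_i+3\mathcal W$. These two cubes are disjoint and lie in the interior of $\mathcal Y$. By Plancherel's identity, (30) and (31),

$$
\|F_1+F_2\|_{L^2}^2=\|F_1\|_{L^2}^2+\|F_2\|_{L^2}^2\ge c\,h^{n+3}.
$$

Hence $\max_{\mathcal Y}|F_1+F_2|\ge c\,h^{(n+3)/2}$.

Let $\Delta$ be the supremum in Theorem 4. At the vertices of $\mathcal Y$ we have $F_1=F_2=0$, so $c_0|F_0|\le\Delta$ there by (32). Since $F_0$ is affine, this bound holds on all of $\mathcal Y$. Using (32) again gives $c_0|F_1+F_2|\le2\Delta$ on $\mathcal Y$. Therefore $\Delta\ge c\,h^{(n+3)/2}\ge c_nM^{-1/2-3/(2n)}$. ∎
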